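# EXACT WORST-CASE EFFICIENCY OF DOA ESTIMATION WITH LARGE ARRAYS: THE CASE OF MANY CORRELATED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how closely a DoA estimator can approach the unconditional Cramér-Rao bound (CRB) when the numbers of antennas, snapshots and sources grow at the same rate. The array is uniform and linear, the noise is white Gaussian with known variance, and the sources are more than one beamwidth apart. There are $N$ snapshots and at most $\kappa N$ sources, $\kappa<1$, with unknown correlations. The signal eigenvalues lie between $\lambda$ and $L$ times the noise variance. We compute the best achievable worst-case ratio of the CRB to the mean square error, as $N\to\infty$ and then $L\to\infty$, for deterministic signals and for i.i.d. Gaussian signals. In the Gaussian case it equals $1-\kappa/(\lambda+(1+\lambda)\sqrt\kappa)^2$. In both cases it is less than 1 and tends to 0 with $\lambda$. It is attained by a convex combination of the conditional and unconditional log-likelihoods. For Gaussian signals the conditional likelihood receives the weight $\sqrt\kappa$ at every SNR. For deterministic signals it receives all the weight once $\kappa\ge1/2$.

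***Index Terms*—** DoA, Large Random Matrix Theory, Cramér-Rao Bound, Maximum Likelihood

## 1. INTRODUCTION

When the number of antennas $M$ is comparable to the number of snapshots $N$, the usual estimate of the MUSIC localization function is inconsistent. Mestre and Lagunas [2] corrected it for temporally i.i.d. sources. Vallet, Loubaton and Mestre [1] did so for unknown deterministic signals, under an eigenvalue separation condition and with a number of sources $K$ that may grow with $M$. They assessed the gain by simulating the distance to the CRB. We ask how much of that distance can be removed, by any method.

For fixed $M$, all of it can. The conditional CRB is out of reach, but unconditional maximum likelihood (ML) attains the unconditional CRB, even if the signals are deterministic [5], [6]. For $M/N\to c>0$ and fixed $K$, the asymptotic variance of the improved subspace estimator is known [3], [4]. With one source of SNR $\lambda>\sqrt c$, its efficiency is $1-c/\lambda^2$. For growing $K$, Mestre and Vallet [7] described the conditional and unconditional ML cost functions at finitely many points. These large-array results concern particular methods and do not say what the best estimator can do.

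We answer this question for resolved sources with unknown correlations, measuring an estimator by its worst ratio to the CRB. The obstacle is one weak source that is slightly correlated with each of many strong ones. The CRB counts on these correlations to clean the weak signal, but $N$ snapshots are too few to learn them. The resulting loss depends on $K/N$ and not on $M/N$. It is a counterpart for DoA estimation of the Reed-Mallett-Brennan loss in adaptive beamforming [8]. The estimator that matches our bound needs no eigenvalue separation.

Section 2 gives the model and the theorem, and section 3 two preliminary lemmas. The lower bound on the error is proved in section 4 and the estimator is analysed in section 5. Section 6 gives numerical values.

## 2. THE PROBLEM AND THE MAIN RESULT

We rescale the electrical angles as $t_k=M\theta_k$, so that a beamwidth is $2\pi$, and put $\mathbf a(x)=M^{-1/2}(e^{ijx/M})_{j=0}^{M-1}$. The matrices $A=A(t)$ and $D$ have columns $\mathbf a(t_k)$ and $\mathbf a'(t_k)$. We write $A^+=(A^HA)^{-1}A^H$, $P=AA^+$ and $\Pi=I-P$, and we let $U=U(t)$ be an orthonormal basis of the range of $A$.

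The noise variance is normalized to 1. After division by $\sqrt N$, the $M\times N$ observation is

$$Y=B+W,\qquad B=AS,$$

where $W$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries. We consider two models.

- **Model D.** $S$ is deterministic and unknown, as in [1], and $R=BB^H$.
- **Model G.** The columns of $\sqrt N B$ are i.i.d. $\mathcal{CN}(0,R)$ and independent of $W$, and $R$ is unknown.

**Assumption 1** *We have $M/N\to c\in(0,\infty)$. The constants $\varrho>1$, $0<\kappa<\min(1,c/\varrho)$ and $0<\lambda\le L$ are fixed. A scenario is called admissible if $1\le K\le\kappa N$, $\lambda P\preceq R\preceq LP$, and*

$$0\le t_1,\qquad t_{k+1}-t_k\ge2\pi\varrho,\qquad t_K\le2\pi(M-\varrho).\tag{1}$$

Estimators may be randomized and may use $K$, the model and these constants. Let $\odot$ be the entrywise product, and set

$$f(x)=\frac{x^2}{1+x},\qquad \Phi(Z)=\mathrm{Re}\big[(D^H\Pi D)\odot(A^+ZA^{+H})^T\big],\qquad F=\Phi(f(R)).$$

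The unconditional CRB [5] is $F^{-1}/(2N)$. In Model D it is evaluated at the empirical covariance $R$, and it is the benchmark attained when $M$ is fixed.

**Definition 1** *The worst-case efficiency of an estimator $\hat t$ is*

$$\mathrm{eff}(\hat t)=\inf\ \frac{(F^{-1})_{kk}}{2N\,\mathbb E(\hat t_k-t_k)^2},$$

*where the infimum runs over all admissible scenarios and all $k\le K$.*

For $0\le\tau\le1$, consider the criterion

$$\mathcal L_\tau(t')=\tfrac12\mathrm{Tr}\big(U(t')^HYY^HU(t')\big)-\tfrac\tau2\log\det\big(U(t')^HYY^HU(t')\big).\tag{2}$$

Up to constants, $\mathcal L_0$ is the concentrated conditional log-likelihood. $\mathcal L_1$ is the unconditional one, concentrated over Hermitian source covariances. We denote by $\hat t^{\,\tau}$ the maximizer of $\mathcal L_\tau$ in a small box around a coarse initial estimate. Both are specified in section 5.

In Model D, we define

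$$\bar\kappa=\min(\kappa,\tfrac12),\quad m=1+\lambda-\bar\kappa,\quad \tau=\frac{m-\sqrt{\bar\kappa m(1+2\lambda)}}{1+\lambda},\quad \alpha=\frac{\lambda}{m-\tau}.\tag{3}$$

In Model G, we define

$$\bar\kappa=\kappa,\qquad \tau=1-\sqrt\kappa,\qquad \alpha=1-\frac{\sqrt\kappa}{\lambda+(1+\lambda)\sqrt\kappa}.\tag{4}$$

**Theorem 1** *Under Assumption 1, in either model, let $\gamma=1-(1-\alpha)^2$.*

*(i) There are constants $C_0,L_0$, independent of $L$, such that for $L\ge L_0$ every sequence of estimators satisfies*

$$\limsup_{N\to\infty}\ \mathrm{eff}(\hat t)\le\gamma+C_0/L.$$

*(ii) For every $L\ge\lambda$, the estimator $\hat t^{\,\tau}$, with $\tau$ given by (3) or (4), satisfies*

$$\liminf_{N\to\infty}\ \mathrm{eff}(\hat t^{\,\tau})\ge\gamma.$$

The estimator does not use $L$, and in Model G it does not use $\lambda$. As $\lambda\to0$, we have $\gamma\sim2\lambda/\sqrt{\bar\kappa(1-\bar\kappa)}$ in Model D and $\gamma\sim2\lambda(1+\kappa^{-1/2})$ in Model G. The CRB can therefore be too optimistic by an arbitrarily large factor, even in the Gaussian model for which it is derived.

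**Remark:** In Model D with $\kappa\ge1/2$, we have $\tau=0$ and $\gamma=1-(1+2\lambda)^{-2}$, so conditional ML is optimal. The bad scenarios then contain $\lfloor N/2\rfloor$ sources. We do not determine the optimum in Model D if $K$ is required to equal $\lfloor\kappa N\rfloor$ with $\kappa>1/2$. In all other cases the bad scenarios have exactly $\lfloor\kappa N\rfloor$ sources.

## 3. TWO PRELIMINARY LEMMAS

From now on $N$ is large, and constants $C$ and error terms are uniform over scenarios. The norm $\|\cdot\|$ is Euclidean or spectral. For $v\in\mathbb R^K$, we write $[v]=\mathrm{diag}(v)$ and $\partial_v$ for the derivative in $t$ along $v$. We have $\partial_vA=\Gamma A[v]$, where $\Gamma=\mathrm{diag}(ij/M)$ has norm at most 1. With $E_v=\Pi D[v]A^+$ and $Z$ Hermitian,

$$\partial_vP=E_v+E_v^H,\qquad v^T\Phi(Z)v=\mathrm{Tr}(E_vZE_v^H).\tag{5}$$

In particular, $\Phi$ preserves the order $\preceq$. We put $H=\Phi(P)$.

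**Lemma 1** *Suppose that the $t_k$ are at least $\pi(1+\varrho)$ apart modulo $2\pi M$.*

*(a) $C^{-1}I\preceq A^HA\preceq CI$ and $C^{-1}I\preceq H\preceq CI$.*

*(b) $\|\Pi\mathbf a(x)\|\ge C^{-1}\min(1,\min_k|x-t_k|)$, with distances taken modulo $2\pi M$.*

*(c) Let $Z$ be Hermitian with $\|Z\|\le C_1$ and $\Phi(Z)\succeq C_1^{-1}I$. There is $p\in(2,\infty)$, depending only on $C_1$ and $\varrho$, such that $\Phi(Z)^{-1}$ has norm at most $C$ on $\ell_p$ and on its dual $\ell_{p'}$.*

**Proof:** Put $\varrho'=(1+\varrho)/2$. The large sieve inequality (see [9]) states that, for every $M'$ and $z\in\mathbb C^K$,

$$\Big|\sum_{j<M'}\Big|\sum_kz_ke^{ijt_k/M}\Big|^2-M'\|z\|^2\Big|\le(M/\varrho'+1)\|z\|^2.\tag{6}$$

Taking $M'=M$ bounds $A^HA$.

For (b) we use Haraux's filtering argument [10]. Write $r=\Pi\mathbf a(x)=\mathbf a(x)-Az$ and $h=\lfloor(1-1/\varrho')M/2\rfloor$. The filter

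$$r\mapsto\Big(r_j-h^{-1}\sum_{l<h}e^{-ilx/M}r_{j+l}\Big)_{j<M-h}$$

has norm at most 2 and annihilates $\mathbf a(x)$. It multiplies the $k$-th exponential by $1-h^{-1}\sum_{l<h}e^{il(t_k-x)/M}$. This factor has modulus at least $C^{-1}$ if $|t_k-x|\ge\pi$, which holds for every $k$ except possibly the index $k_0$ nearest to $x$. By (6), $\sum_{k\ne k_0}|z_k|^2\le C\|r\|^2$. Hence

$$C\|r\|^2\ge\|\mathbf a(x)-z_{k_0}\mathbf a(t_{k_0})\|^2\ge1-|\mathbf a(x)^H\mathbf a(t_{k_0})|^2,$$

which gives (b). Letting $x\to t_k$ shows that $\|\Pi\mathbf a'(t_k)\|\ge C^{-1}$. By (5), $v^THv$ is within constant factors of $\sum_kv_k^2\|\Pi\mathbf a'(t_k)\|^2$, which completes (a).

For (c) we use an interpolation device familiar from elliptic regularity [11]. By Cauchy-Schwarz, the rows of $\Phi(Z)$ have bounded $\ell_1$ norms. For a small constant $\epsilon$, the matrix $I-\epsilon\Phi(Z)$ thus has norm at most 2 on $\ell_\infty$ and at most $1-\epsilon/C_1$ on $\ell_2$. By the Riesz-Thorin theorem, it is a strict contraction on $\ell_p$ for some $p>2$. The Neumann series and symmetry give (c). ∎

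The next lemma explains the choices (3) and (4). Part (a) serves for the lower bound and part (b) for the estimator. Put

$$d=1-\bar\kappa,\qquad \nu=\frac\alpha{1-\alpha},\qquad \beta=\alpha\tau,$$

and define $\nu_0$, $\phi_0$ and $\omega$ as follows.

| | $\nu_0$ | $\phi_0$ | $\omega(x)$ |
|---|---|---|---|
| Model D | $\lambda/d$ | $\bar\kappa\nu+f(\lambda)$ | $1/(x+d)$ |
| Model G | $\lambda$ | $\bar\kappa(\nu-\lambda)+f(\lambda)$ | $1/(d(1+x))$ |

**Lemma 2** *We have $0<\alpha<1$ and $0\le\beta<d$. Moreover:*

*(a) $\bar\kappa f(\nu)+d\,f(\nu_0)=\gamma\phi_0$.*

*(b) For every $x\ge\lambda$,*

$$\psi(x):=\gamma x-\alpha^2-2\beta(1-\alpha)+\beta(2d-\beta)\,\omega(x)\ \ge\ \gamma f(x).$$

**Proof:** Let $\varepsilon=1-\alpha$. We use $f(\nu)=\gamma\nu-\alpha^2$ and $f(x)=x-1+1/(1+x)$.

In Model D, $\tau$ is the smaller root of $(1+\lambda)\tau^2-2m\tau+m(1-2\bar\kappa)=0$. This quadratic is nonnegative at 0 and nonpositive at $1-2\bar\kappa$. Hence $0\le\tau\le1-2\bar\kappa<d$, which gives the ranges of $\alpha$ and $\beta$. Substituting $\tau=m-\lambda/\alpha$ turns the equation into

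$$\lambda^2/m-\bar\kappa\alpha^2=\gamma f(\lambda).$$

This is (a), since $d\,f(\lambda/d)=\lambda^2/m$. Next, $\beta=d-\varepsilon m$, so $\beta(2d-\beta)=d^2-\varepsilon^2m^2$ and $\psi(\lambda)=\lambda^2/m-\bar\kappa\alpha^2=\gamma f(\lambda)$. For $x\ge\lambda$ we have $(1+x)/(x+d)\le(1+\lambda)/m\le1/d$. Therefore

$$(1+x)^2(\psi-\gamma f)'(x)\ge1-\varepsilon^2-(d^2-\varepsilon^2m^2)\frac{(1+\lambda)^2}{m^2}\ge0.$$

In Model G, $\beta=d(1-\varepsilon(1+\lambda))$, and the ranges are immediate. The difference of the two sides of (a) and the quantity $\psi(\lambda)-\gamma f(\lambda)$ both equal

$$\big[\varepsilon^2\lambda^2-\kappa(1-\varepsilon(1+\lambda))^2\big]/(1+\lambda),$$

which vanishes by (4). Finally, $(1+x)^2(\psi-\gamma f)'(x)=1-\varepsilon^2-d(1-\varepsilon^2(1+\lambda)^2)\ge0$. ∎

## 4. DERIVATION OF THE LOWER BOUND

We prove Theorem 1(i). In this section the constants $C$ do not depend on $L$, and $o(1)$ refers to $N\to\infty$ with $L$ fixed.

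Take $K=\lfloor\bar\kappa N\rfloor$ and any index $k$. Fix the other directions in any way that leaves an interval $\mathcal I$ of length $N^{-1/4}$ of admissible values for $t_k$. These other directions may be revealed to the estimator. We may assume $\hat t_k\in\mathcal I$, since projecting onto $\mathcal I$ reduces the error.

Let $U_0$ be a fixed orthonormal basis for the span of the other steering vectors, and put $\Pi_0=I-U_0U_0^H$ and $Y_0=U_0^HY$. Let $u$ be the normalized vector $\Pi_0\mathbf a(t_k)$. Then $P=uu^H+U_0U_0^H$, and $A^{+H}e_k$ is a bounded multiple of $u$. Put $\Lambda=L/2$ and $\lambda'=\lambda+C_2/\Lambda$, where $C_2$ is a sufficiently large constant and $L\ge L_0$ is large.

We now draw the remaining parameters at random, independently of $t_k$.

**The example in Model D.** Let $s_1$ and $s_2$ be independent row vectors of lengths $K-1$ and $N-K+1$. Their entries are i.i.d. $\mathcal{CN}(0,\nu/N)$ and $\mathcal{CN}(0,\nu'/N)$ respectively, where $\nu'=\lambda'/d$. With $s=(s_1,s_2)$, set

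$$B=\sqrt\Lambda\,U_0\,(I_{K-1}\ \ 0)+us.$$

In the basis $(u,U_0)$,

$$R=\begin{pmatrix}\|s\|^2&\sqrt\Lambda\,s_1\\ \sqrt\Lambda\,s_1^H&\Lambda I\end{pmatrix}.$$

Let $\mathcal G$ be the event that $\|s_1\|^2$ and $\|s_2\|^2$ are within $N^{-1/4}$ of $\bar\kappa\nu$ and $\lambda'$. By Schur complements, $R\succeq\lambda P$ is equivalent to $\|s_2\|^2\ge\lambda+\lambda\|s_1\|^2/(\Lambda-\lambda)$, which holds on $\mathcal G$. Also $\|R\|\le\Lambda+\|s\|^2\le L$ on $\mathcal G$, and

$$u^Hf(R)u=\|s\|^2-1+\Big(1+\|s_2\|^2+\frac{\|s_1\|^2}{1+\Lambda}\Big)^{-1}.$$

**The example in Model G.** Put $\nu'=\lambda'$ and $g=\nu-\lambda'$. We have $g>0$ because $\nu=\lambda+\lambda/\sqrt\kappa$. Draw a row vector $\xi\in\mathbb C^{K-1}$ with density proportional to $(1+\|\xi\|^2)^{-N}$, and set

$$\Sigma_0=\Lambda(I+\xi^H\xi)^{-1},\qquad b=\sqrt{g/\Lambda}\;\xi.$$

Given $\xi$, the columns $y$ of $\sqrt N Y$ are i.i.d. centred Gaussian vectors with the following law. The vector $U_0^Hy$ has covariance $\Sigma_0$. The scalar $u^Hy-bU_0^Hy$ has variance $1+\lambda'$. The vector $\Pi y$ has covariance $\Pi$. These three parts are independent.

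In the basis $(u,U_0)$, the covariance $\Sigma$ on the signal subspace satisfies

$$\Sigma^{-1}=\frac{(1,-b)^H(1,-b)}{1+\lambda'}+\begin{pmatrix}0&0\\0&\Sigma_0^{-1}\end{pmatrix}.$$

The ratio $\chi=\|\xi\|^2/(1+\|\xi\|^2)$ has the $\mathrm{Beta}(K-1,N-K+1)$ law. Let $\mathcal G=\{|\chi-\kappa|\le N^{-1/4}\}$. On $\mathcal G$,

$$\|\Sigma^{-1}\|\le\frac1{1+\lambda'}+\frac C\Lambda\le\frac1{1+\lambda},\qquad \|\Sigma\|\le\Lambda+1+\nu\le L.$$

So on $\mathcal G$ this is an admissible scenario of Model G, with $R=\Sigma-I$ on the signal subspace. Moreover, $u^HRu=g\chi+\lambda'$ and $u^Hf(R)u=g\chi+f(\lambda')$.

In both examples, $\mathbb P(\mathcal G^c)\le e^{-\sqrt N/C}$, and on $\mathcal G$

$$u^HRu\le C,\qquad U_0^HRU_0\succeq(L/C)I,\qquad u^Hf(R)u=\phi_0+O(1/L)+o(1).\tag{7}$$

**The information in the data.** In both examples, the law of $Y_0$ does not depend on $t_k$. We claim that, given $Y_0$,

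$$\Pi_0Y\overset{\rm law}{=}us+\Pi_0W,\tag{8}$$

where $s$ is centred Gaussian and independent of $W$. Its variance is $\nu/N$ per coordinate on a subspace of dimension $K-1$ determined by $Y_0$, and $\nu'/N$ on the orthogonal complement.

In Model D this is the definition. In Model G, the likelihood of $Y_0$ contains the factor $\det\Sigma_0^{-N}\propto(1+\|\xi\|^2)^N$, which cancels the prior. The joint density of $(\xi,Y_0)$ is therefore proportional to

$$\exp\Big(-\frac N\Lambda\big(\|Y_0\|_F^2+\|\xi Y_0\|^2\big)\Big).$$

Given $Y_0$, the vector $bY_0$ is thus isotropic Gaussian on the row space of $Y_0$, with variance $g/N$. (This is Zellner's $g$-prior [12], obtained here from a prior that does not depend on the data.) Adding the independent white component of variance $\lambda'/N$ gives (8).

After a rotation of the columns determined by $Y_0$, the matrix (8) has independent columns. Of these, $K-1$ have covariance $(\Pi_0+\nu uu^H)/N$ and the others have covariance $(\Pi_0+\nu'uu^H)/N$. By (5), a column with covariance $(\Pi_0+xuu^H)/N$ carries Fisher information $2f(x)H_{kk}$ about $t_k$. By Lemma 2(a), the total information in the marginal law of $Y$ is

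$$2NH_{kk}\big(\gamma\phi_0+O(1/L)+o(1)\big).$$

Here $H_{kk}$ varies by $o(1)$ over $\mathcal I$.

Give $t_k$ a squared-cosine prior on $\mathcal I$, whose own Fisher information is $O(\sqrt N)$. The van Trees inequality [13] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information of the data. Since $\mathcal G^c$ contributes $o(1/N)$ to the risk,

$$2N\,\mathbb E\big[(\hat t_k-t_k)^2\,1_{\mathcal G}\big]\ge\frac1{H_{kk}(\gamma\phi_0+C/L)}-o(1).\tag{9}$$

**The information counted by the CRB.** We work on $\mathcal G$. First, $F_{kk}=H_{kk}\,u^Hf(R)u$.

Next, let $w=U_0^Hf(R)u$. The rows of $D^H\Pi D$ have bounded $\ell_2$ norms, so

$$\sum_{l\ne k}F_{kl}^2\le C\big(1+\|A^+U_0w\|_\infty^2\big).$$

The law of $w$ on $\mathcal G$ is unitarily invariant, because the law of $s_1$ or $\xi$ is. Since $\|w\|\le L$, it follows that $\|A^+U_0w\|_\infty\to0$ in probability.

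Finally, (7) and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ give

$$f(R)\succeq R-P\succeq(L/C)\,U_0U_0^H-CP.$$

Deleting row and column $k$ from $A^+U_0U_0^HA^{+H}$ leaves the inverse Gram matrix of the other steering vectors. As in Lemma 1(a), this gives $\|E_vU_0\|_F^2\ge\|v\|^2/C$ whenever $v_k=0$. By (5), the matrix $F$ with row and column $k$ deleted is at least $(L/C)I$.

The Schur complement formula now gives $1/(F^{-1})_{kk}\ge H_{kk}\phi_0-C/L-o_{\mathbb P}(1)$. Since $F\succeq f(\lambda)H$, the quantity $(F^{-1})_{kk}$ is bounded on $\mathcal G$. Hence

$$\mathbb E\big[(F^{-1})_{kk}1_{\mathcal G}\big]\le\frac1{H_{kk}(\phi_0-C/L)}+o(1).\tag{10}$$

By Definition 1, $\mathrm{eff}(\hat t)$ is at most the left side of (10) divided by the left side of (9). This proves Theorem 1(i). ∎

## 5. DERIVATION OF AN OPTIMAL ESTIMATE

Constants may now depend on $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-r})$ for every $r$. We write $X\prec x_N$ if $\mathbb E|X|^r=O(N^\epsilon x_N^r)$ for all $r,\epsilon>0$. This relation is stable under products and under maxima of polynomially many terms.

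We first construct the initial estimate. It uses Gaussian data splitting (see [14]) and unbiased estimation of polynomials of a covariance, in the spirit of [15]. Let $n=\lceil\sqrt{\log N}\rceil$. Generate independent copies $W_1,\dots,W_n$ of $W$, with average $\overline W$, and put

$$Y^{(l)}=Y+\sqrt n\,(W_l-\overline W),\qquad \hat R_l=Y^{(l)}Y^{(l)H}-nI,\qquad \hat\Pi=\prod_{l=1}^n\Big(I-\frac{\hat R_l}{\sqrt n}\Big).$$

Let $t^{(0)}$ minimize $\sup_x|\mathbf a(x)^H(\hat\Pi-\Pi(t'))\mathbf a(x)|$ over the vectors $t'$ satisfying (1). We define $\hat t^{\,\tau}$ as a maximizer of (2) on the box $\|t'-t^{(0)}\|_\infty\le1/n$, or as $t^{(0)}$ if there is none.

**Lemma 3** *W.o.p., $\|t^{(0)}-t\|_\infty\le1/(2n)$.*

**Proof:** The matrix $BB^H$ has $K$ nonzero eigenvalues, all in $[C^{-1},C]$. In Model G this holds w.o.p., because $\kappa<1$. Condition on such a $B$. The matrices $Y^{(l)}-B$ are independent copies of $\sqrt n W$. Hence the $\hat R_l$ are independent with mean $BB^H$, and $\|\hat R_l\|\le Cn$ w.o.p. For fixed unit vectors $x,y$, Gaussian quadratic form bounds give $x^H(\hat R_l-BB^H)y\prec N^{-1/2}$.

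Expand $\hat\Pi-(I-BB^H/\sqrt n)^n$ as a telescoping sum. In the $l$-th term, condition on the factors of index greater than $l$. Since $(Cn)^n=N^{o(1)}$, a union bound over a grid of mesh $1/N$ gives, w.o.p.,

$$\sup_x|\mathbf a(x)^H(\hat\Pi-\Pi)\mathbf a(x)|\le N^{-1/3}+e^{-\sqrt n/C}.$$

By minimality, $\|\Pi\mathbf a(t_k^{(0)})\|^2$ is at most twice this quantity. By Lemma 1(b), each $t_k^{(0)}$ is within $o(1/n)$ of some $t_l$. Condition (1) forces $l=k$. ∎

We now identify operators on the signal subspace, such as $R$, with $K\times K$ matrices in the basis $U$. Let $U_\perp$ be an orthonormal basis of the noise subspace, and put

$$Y_1=U^HY,\quad Y_2=U_\perp^HY,\quad X=Y_1Y_1^H,\quad \Omega=\mathbb EX^{-1},\quad d_N=1-K/N.$$

The matrix $Y_2$ is pure noise and is independent of $Y_1$. When $\tau=0$, all terms below that involve $X^{-1}$ are absent.

**Proposition 1** *Let $\tau\in[0,1]$. In Model D, assume that $\tau=0$ or $\kappa<1/2$. Put*

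$$J=\Phi(R-\tau I+\tau d_N\Omega),\qquad V=\Phi\big(R+(1-2\tau)I+\tau^2\Omega\big).$$

*If $J\succeq C^{-1}I$ for all admissible scenarios, then, uniformly over these scenarios and over $k$,*

$$2N\,\mathbb E(\hat t^{\,\tau}_k-t_k)^2=(J^{-1}VJ^{-1})_{kk}+o(1).$$

**Proof:** The formula is the classical sandwich. The work lies in controlling the remainder when the number of parameters is of order $N$.

*Step 1: norms.* We need $\|Y\|$, and also $\|X^{-1}\|$ if $\tau>0$, to be bounded w.o.p. and to have bounded moments of every order. For $\|Y\|$ this is standard.

The least singular value of $Y_1$ is at least that of a $K\times N'$ matrix with i.i.d. $\mathcal{CN}(0,1/N)$ entries. In Model G we can take $N'=N$. In Model D we take $N'=N-K$, by projecting out the row space of $B$. In both cases $N'-K\ge N/C$. That singular value is then less than $x$ with probability at most $(Cx)^{N/C}$ [16], which suffices.

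*Step 2: derivatives at the true $t$.* The range of $A(t')$ is that of $U+U_\perp T$, where $T=U_\perp^HA(t')(U^HA(t'))^{-1}$. At $t'=t$, we have $T=0$ and $T_v:=\partial_vT=U_\perp^HE_vU$. The second derivative $T_{vv'}$ is a sum of three terms of the form $Z_1[v]Z_2[v']Z_3$ or $Z_1[v']Z_2[v]Z_3$, with bounded deterministic $Z_i$.

With $Y_T=Y_1+T^HY_2$,

$$2\mathcal L_\tau=\mathrm{Tr}\big[(I+T^HT)^{-1}Y_TY_T^H\big]-\tau\log\det(Y_TY_T^H)+\tau\log\det(I+T^HT).$$

Define

$$G=Y_2Y_1^HX^{-1},\qquad \Xi=Y_2(I-Y_1^HX^{-1}Y_1)Y_2^H,\qquad \hat B=(I-\tau X^{-1})Y_1.$$

Then $Y_TY_T^H=(I+T^HG)X(I+T^HG)^H+T^H\Xi T$. Expanding to second order, the gradient $\zeta$ and the Hessian at $t$ satisfy

$$v^T\zeta=\mathrm{Re}\,\mathrm{Tr}(T_v^HY_2\hat B^H),\tag{11}$$

$$\begin{aligned}v^T\nabla^2\mathcal L_\tau\,v={}&\mathrm{Re}\,\mathrm{Tr}(T_{vv}^HY_2\hat B^H)+\mathrm{Tr}(T_v^HY_2Y_2^HT_v)-\mathrm{Tr}(T_vXT_v^H)\\&+\tau\big[\mathrm{Re}\,\mathrm{Tr}(T_v^HGT_v^HG)-\mathrm{Tr}(X^{-1}T_v^H\Xi T_v)+\mathrm{Tr}(T_v^HT_v)\big].\end{aligned}\tag{12}$$

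Given $Y_1$, the matrix $G$ is circular Gaussian, so the term containing it has mean zero. Also $\mathbb E[\Xi|Y_1]=d_NI$ and $\mathbb EX=R+I$. Hence $\mathbb E\nabla^2\mathcal L_\tau=-J$ exactly.

By (11), $\zeta$ is centred Gaussian given $Y_1$, with covariance $\Phi(\hat B\hat B^H)/(2N)$. So $y=J^{-1}\zeta$ satisfies

$$2N\,\mathbb Ey_k^2=(J^{-1}VJ^{-1})_{kk},\qquad \|y\|_\infty\prec N^{-1/2}.\tag{13}$$

*Step 3: concentration of the Hessian.* We show that $\mathcal H=\nabla^2\mathcal L_\tau(t)+J$ satisfies

$$\|\mathcal H\|\prec N^{-1/2}.\tag{14}$$

In both models, $Y$ is an affine function, with bounded linear part, of a matrix $\widetilde W$ with i.i.d. $\mathcal{CN}(0,1/N)$ entries. By (12), the Hessian is a sum of a bounded number of matrices $\mathrm{Re}(Z_1\odot Z_2^T)$. By Step 1, $\|Z_i\|\prec1$, and the differential of $\widetilde W\mapsto Z_i$ has norm $\ell_i\prec1$ for the Frobenius norms.

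The Maurey-Pisier inequality [17] states that

$$\mathbb E\|\mathcal H\|^r\le(\pi/2)^r\,\mathbb E\big\|\mathrm d\mathcal H(\widetilde W)(W')\big\|^r,$$

where $W'$ is an independent copy of $\widetilde W$. It applies here because the interpolating path in its proof almost surely avoids the set where $X$ is singular.

Given $\widetilde W$, the matrix $\mathrm dZ_2(W')$ is Gaussian, with covariance dominated by that of $\ell_2W''$. Here $W''$ is $K\times K$ with i.i.d. $\mathcal{CN}(0,1/N)$ entries. By Jensen's inequality, we may replace $\mathrm dZ_2(W')$ by $\ell_2W''$ when bounding moments. The tail bound for matrix Gaussian series [18] gives, for fixed $Z_1$,

$$\mathbb P\big(\|Z_1\odot W''\|>x\big)\le2K\exp\big(-Nx^2/(2\|Z_1\|^2)\big).$$

The terms containing $\mathrm dZ_1$ are treated in the same way. This proves (14).

*Step 4: location of the maximizer.* Write (2) in terms of $A(t')$ and use $\partial_vA=\Gamma A[v]$. A third derivative of $\mathcal L_\tau$ is then a sum of a bounded number of traces, each containing $[v]$, $[v']$ and $[v'']$ once. W.o.p., all other factors are bounded throughout $\|t'-t\|_\infty\le2/n$. Hölder's inequality for Schatten norms gives, for conjugate exponents $q,q'$,

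$$|\partial_v\partial_{v'}\partial_{v''}\mathcal L_\tau|\le C\|v\|_{q'}\|v'\|_q\|v''\|_\infty.$$

Together with (14), this shows that $\mathcal L_\tau$ is w.o.p. strictly concave on that box. It also shows that $t+\Delta$ is stationary if and only if

$$\Delta=y+J^{-1}\big(\mathcal H\Delta+Q(\Delta)\big),\qquad\text{where }\ \|Q(\Delta)\|_q\le C\|\Delta\|_\infty\|\Delta\|_q.\tag{15}$$

Take $p$ from Lemma 1(c), applied to $J$, and put $2\delta=1/2-1/p$. Then $\|y\|_p\prec N^{-2\delta}$ and $\|\mathcal H\Delta\|_p\le\|\mathcal H\|N^{2\delta}\|\Delta\|_p$. So w.o.p. the right side of (15) maps the ball $\|\Delta\|_p\le N^{-\delta}$ into itself. By Brouwer's theorem it has a fixed point $\Delta$ there. By Lemma 3 and concavity, $\hat t^{\,\tau}=t+\Delta$.

The estimation error is always $O(N)$, so the exceptional event contributes $o(1/N)$ to the risk. We discard it. Taking $q=2$ in (15) gives $\|\Delta\|\le2\|y\|\prec1$. Next,

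$$\|\Delta\|_\infty\le\|y\|_\infty+C\|\mathcal H\|\|\Delta\|+C\|\Delta\|_p\|\Delta\|_\infty,$$

so $\|\Delta\|_\infty\prec N^{-1/2}$. Using (15) once more, $\|\Delta-y\|\prec N^{-1/2}$.

Put $v=J^{-1}e_k$. Then $\|v\|\le\|v\|_{p'}\le C$, and $\|v\|_1\le CN^{1/p}$. We have

$$\Delta_k-y_k=v^T\mathcal Hy+v^T\mathcal H(\Delta-y)+v^TQ(\Delta).$$

The last two terms are $\prec N^{1/p-1}$, and $1/p-1<-1/2$. By (13), it remains to show that $\Theta=v^T\mathcal Hy$ satisfies $\mathbb E\Theta^2=o(1/N)$.

*Step 5: the term $\Theta$.* Condition on $Y_1$ and differentiate $\Theta$ with respect to $Y_2$. By (11), the contribution through $y$ has norm at most $C\|\mathcal H\|\|\hat B\|\prec N^{-1/2}$. Since $v^T(Z_1\odot Z_2^T)y=\mathrm{Tr}([v]Z_1[y]Z_2)$, the contribution through $\mathcal H$ is bounded by a sum of terms

$$(\ell_1\|Z_2\|+\ell_2\|Z_1\|)\,\|v\|\,\|y\|_\infty\prec N^{-1/2}.$$

The Gaussian Poincaré inequality gives $\mathbb E\,\mathrm{Var}(\Theta|Y_1)=O(N^{-2+\epsilon})$.

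For the conditional mean, note that $y$ is odd in $Y_2$, while every term of (12) except the first is even. Hence

$$\mathbb E[\Theta|Y_1]=\frac1{2N}\sum_iv_i\sum_{j,l}(J^{-1})_{jl}\,\mathrm{Re}\,\mathrm{Tr}\big(T_{e_ie_j}\hat B\hat B^HT_{e_l}^H\big).$$

By Step 2, the trace is a sum of three products $Z_{ij}Z'_{jl}Z''_{li}$, with $\|Z\|\|Z'\|\|Z''\|\le C\|\hat B\|^2$. The sum over $j,l$ is then the $i$-th diagonal entry of $Z(J^{-1}\odot Z')Z''$. Schur's inequality gives $\|J^{-1}\odot Z'\|\le\|J^{-1}\|\|Z'\|$. Therefore

$$|\mathbb E[\Theta|Y_1]|\le C\|\hat B\|^2\|v\|_1/N\prec N^{1/p-1}.$$

This completes the proof. ∎

**Proof of Theorem 1(ii):** Take $\tau$ and $\alpha$ from (3) or (4). In Model D, $\tau>0$ only if $\kappa<1/2$, as Proposition 1 requires. From the definitions,

$$2\alpha J-\alpha^2V=\Phi\Big(\gamma R-\big(\alpha^2+2\beta(1-\alpha)\big)I+\beta(2d_N-\beta)\,\Omega\Big).\tag{16}$$

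If $\beta>0$, then $d_N\ge d>\beta$, so we only need a lower bound on $\Omega$.

In Model G, the mean of the inverse complex Wishart matrix is $\Omega=(I+R)^{-1}/d_N$.

In Model D, choose bases in which $U^HB$ is rectangular diagonal. Changing the signs of its $l$-th row and $l$-th column shows that $\Omega$ is diagonal. The quantity $1/(X^{-1})_{ll}$ is the squared distance from row $l$ of $Y_1$ to the span of the other rows. Its mean is at most $R_{ll}+d_N+1/N$. Jensen's inequality gives $\Omega\succeq(R+(d_N+1/N)I)^{-1}$.

Both $(2d_N-\beta)/d_N$ and $(2d_N-\beta)/(x+d_N)$ increase with $d_N$. In either model, the argument of $\Phi$ in (16) is therefore at least $\psi(R)-O(1/N)I$. By Lemma 2(b),

$$2\alpha J-\alpha^2V\succeq\gamma_NF,\qquad \gamma_N=\gamma-O(1/N).$$

Since $V\succeq0$ and $F\succeq f(\lambda)H$, this gives $J\succeq C^{-1}I$, so Proposition 1 applies. With $v=J^{-1}e_k$,

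$$\alpha^2(J^{-1}VJ^{-1})_{kk}\le2\alpha\,e_k^Tv-\gamma_N\,v^TFv\le\frac{\alpha^2}{\gamma_N}(F^{-1})_{kk}.$$

The last step maximizes the quadratic over all $v$. Since $(F^{-1})_{kk}\ge C^{-1}$, the result follows. ∎

## 6. NUMERICAL VALUES

Proposition 1 also gives the worst-case efficiency of the unconditional ML estimator $\hat t^{\,1}$ in Model G. For $\tau=1$,

$$J=F,\qquad V=F+\frac{K}{N-K}\,\Phi\big((I+R)^{-1}\big)\preceq\Big(1+\frac{K}{(N-K)\lambda^2}\Big)F,$$

with equality when all signal eigenvalues equal $\lambda$. Hence

$$\mathrm{eff}(\hat t^{\,1})\to\frac{\lambda^2}{\lambda^2+\kappa/(1-\kappa)}.$$

Table 1 evaluates these limits. It is computed from the formulas and involves no simulation. The steering vectors have unit norm, so $\lambda$ includes the array gain.

| | $\lambda=0.01$ | $\lambda=0.1$ | $\lambda=1$ |
|---|---|---|---|
| Model D, $\kappa=1/4$, optimum | 0.045 | 0.338 | 0.904 |
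| Model D, $\kappa\ge1/2$, optimum | 0.039 | 0.306 | 0.889 |
| Model G, $\kappa=1/4$, optimum | 0.057 | 0.408 | 0.938 |
| Model G, $\kappa=1/4$, unconditional ML | 0.0003 | 0.029 | 0.750 |

**Table 1.** Limiting worst-case efficiency

Consider Gaussian sources with four snapshots per source and $\lambda=0.1$. For large $L$, every estimator misses the CRB by about 3.9 dB or more in some scenario. The estimator $\hat t^{\,1}$ misses it by as much as 15.4 dB, although the sources are Gaussian. The plain average of the conditional and unconditional log-likelihoods reduces the worst-case loss to the unavoidable 3.9 dB.
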